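# Data Topology-Dependent Lower Bounds of Two-Layer Network Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Ye approximated indicator functions of polyhedral datasets on all of $\mathbb R^d$ by three- and four-layer ReLU networks whose widths are linear in face counts or Betti numbers. They also showed that two layers fail at every width. We determine what two layers cost when the $L^p$ error is measured only on a ball of radius $R$. For every nonzero target and every fixed relative error below one, the least width is $R^{d-3/2+1/p+o(1)}$ for $1\le p<2$, of order $R^{2d/p-1}$ for $2\le p\le d$, and of order $R^{(d-1)/(p-1)}$ for $p\ge d$. For $p\ge2$ we also find, up to logarithms, the worst-case width for datasets with $\beta$ cubical components or holes. It can grow like $\beta^{2-2/p}$, whereas one more layer gives $O(\beta)$ for every $R$. All lower bounds allow arbitrary real weights.

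## 1 Introduction

How wide must a neural network be to respond to a small dataset and stay silent elsewhere? Lee and Ye [1] gave upper bounds in terms of the shape of the dataset. If $\mathcal X\subset\mathbb R^d$ is a union of $\beta$ disjoint cubes, their polytope construction approximates $\mathbb 1_{\mathcal X}$ arbitrarily well in $L^p(\mathbb R^d)$ with the architecture
$$d\stackrel{\sigma}{\to}2d\beta\stackrel{\sigma}{\to}\beta\to1. \tag{1}$$
Their Theorem 3.5 gives a four-layer network for a cuboid with holes, with widths linear in the Betti numbers.

To justify this depth, their Proposition 1.1 shows that two-layer ReLU networks cannot approximate a nonzero compactly supported function in $L^p(\mathbb R^d)$ for $d\ge2$. That obstruction lies at infinity. On bounded domains two layers are universal, so the proposition leaves open whether topology-dependent bounds survive there with one layer fewer.

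We therefore ask: *if inputs range over a ball of radius $R$, what two-layer width is needed, in terms of $R$ and the Betti numbers of the data?* Equivalently, the domain is the unit ball and the data have features of size $1/R$. We prove the following.

- For every $p\in[1,\infty)$ and every nonzero target, we find the exact exponent of $R$ in the least width (Theorem 3.1). It changes form at $p=2$ and $p=d$. For $p<2$ it exceeds $d-1$, because of the kinks of the ReLU.
- For $p\ge2$, we find the joint dependence on $R$ and the number $\beta$ of components, up to logarithms in general and up to constants for $\beta\le\sqrt R$ (Theorem 3.2).
- The same law holds for a cuboid with $\beta$ cubical holes (Corollary 3.3). So the linear Betti number bound of [1] has no two-layer analogue, even when the error is measured only inside the cuboid.

## 2 Related Works

**Topology and width.** Bianchini and Scarselli [3] and Ergen and Grillo [4] bound the Betti numbers of decision regions. Lee, Mammadov and Ye [2] add lower bounds to the constructions of [1]. For one hidden layer, their Betti number bound is linear. These works concern the sign of the output, while we use the $L^p$ criterion of [1].

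**Unbounded domains.** Chui, Li and Mhaskar [5] showed that one hidden layer of threshold units cannot approximate locally. Wang and Qu [6] proved the failure of two-layer networks in $L^p$ that motivated [1]. Van Nuland [7] showed that there is no such failure in the uniform norm. These results are qualitative. Our exponent tends to zero as $p\to\infty$, in agreement with [7].

**Lower bounds for shallow networks.** Sharp rates for sums of ridge functions are known on Sobolev classes [8, 9]. They concern the hardest function in a class, whereas Theorem 3.1 holds for each target. For radial targets in $L^2$, Oskolkov [10] and Konovalov, Leviatan and Maiorov [11] compare ridge approximation with polynomial approximation. The exponent $d-1$ at $p=2$ should be credited to that line of work. Eldan and Shamir [12] obtain $L^2$ lower bounds from the Fourier support of ridge functions. Wang [13] uses separated bumps to prove lower bounds on Besov classes, through an estimate involving a bound on the output weights. To our knowledge, the sharp exponents for $p\ne2$ and the joint law in $\beta$ and $R$ have not been published.

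**Origins of the techniques.** We view neurons as points in the Radon domain, as in [14]. For $p\ge2$, our networks sample a ridgelet representation [15] in the manner of Maurey and Barron [16]. For $p<2$, they use an effect familiar from discrepancy theory, where lattices do much better in $L^1$ than in $L^2$ [17]. Lemma B.2 uses a maximally flat filter [18], and Lemma B.3 adapts the subspace function of the MUSIC algorithm [19].

## 3 Data Topology-Dependent Widths of Two-Layer Networks

### 3.1 Preliminaries

**Notation.** Fix $d\ge2$, $p\in[1,\infty)$ and $\varepsilon\in(0,1)$, and let $p'$ be the conjugate exponent. We write $\sigma$ for the ReLU, $S$ for the unit sphere, $B_R$ for the open ball of radius $R$ about the origin, and $\|\cdot\|_{p,R}$ for the norm of $L^p(B_R)$. The radius $R$ is always sufficiently large.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,p,\varepsilon$ and on objects fixed before $R$. They never depend on $R$, $\beta$ or the network. The symbol $O(R^{-\infty})$ means $O(R^{-s})$ for every $s$.

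**Two-layer networks.** Every network with the architecture $d\stackrel{\sigma}{\to}n\to1$ can be written as
$$\mathcal N(x)=v_0+\sum_{j=1}^n v_j\,\sigma(\omega_j\cdot x-b_j),\qquad \omega_j\in S,\quad v_j,b_j\in\mathbb R.$$
We call the points $(\omega_j,b_j)$ its *neurons*. Let $W(f,R)$ be the least $n\ge1$ for which such a network satisfies
$$\|\mathcal N-f\|_{p,R}\le\varepsilon\|f\|_{L^p(\mathbb R^d)}.$$

### 3.2 Main Theoretical Findings

#### 3.2.1 Widths for a fixed target

Our first theorem is the quantitative form of Proposition 1.1 in [1]. It covers the indicator of every compact set of positive volume.

**Theorem 3.1.** *Let $f\in L^p(\mathbb R^d)$ be nonzero, and put*
$$\gamma=\begin{cases}d-\frac32+\frac1p,&1\le p\le2,\\[2pt] \frac{2d}p-1,&2\le p\le d,\\[2pt] \frac{d-1}{p-1},&d\le p<\infty.\end{cases}$$
*As $R\to\infty$, we have $W(f,R)\asymp R^\gamma$ if $p\ge2$, and $W(f,R)=R^{\gamma+o(1)}$ if $p<2$.*

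*Proof Sketch.* For $p\ge2$, average $n$ random ridge functions supported on slabs through the target. The main terms in the $p$-th power of the error are $n^{1-p}R^{d-1}$, from single slabs, and $R^d(nR)^{-p/2}$, from overlaps. For $p<2$, use a lattice of $R^{d-1}$ directions with $K$ kinks per unit length. The error is then $O(K^{-2}R^{2/p-1})$.

For the lower bounds, take a test function that correlates with $f$. A network sees it only through $n$ values of a Radon transform. We build another test function with the same $n$ values and small $L^{p'}$ norm. Appendix A gives the complete argument. ∎

Since $\varepsilon$ is arbitrary, the transition is abrupt. At any width exponent below $\gamma$, the best network is asymptotically no better than the zero function. At any exponent above $\gamma$, its error tends to zero.

For $p<2$ our construction uses only $R^{d-1+o(1)}$ distinct directions. Hence no argument that treats neurons as arbitrary ridge functions can give the lower bound in this range.

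#### 3.2.2 Widths in terms of Betti numbers

We now let the topology grow. Let $\mathcal W(\beta,R)$ be the maximum of $W(\mathbb 1_{\mathcal X},R)$ over unions $\mathcal X\subset B_R$ of $\beta$ disjoint translates of $Q=[0,1]^d$. Such a set has Betti number $\beta_0=\beta$. Define
$$\Gamma(\beta,R)=\begin{cases}\beta R^{\frac{d-1}{p-1}}+\beta^{2-\frac2p}R^{\frac{2d}p-1}+\beta^{1+\frac{2(d-1)}p},&\beta\le R,\\[3pt] \beta^{1-\frac2p}R^{\frac{2d}p},&\beta>R.\end{cases}$$

**Theorem 3.2.** *Let $p\ge2$. There is $c=c(d,p,\varepsilon)>0$ such that, for $1\le\beta\le cR^d$,*
$$\frac{\Gamma(\beta,R)}{\log^2R}\lesssim\mathcal W(\beta,R)\lesssim\Gamma(\beta,R)\log R.$$
*If $\beta\le\sqrt R$, then $\mathcal W(\beta,R)\asymp\Gamma(\beta,R)$.*

*Proof Sketch.* The upper bound samples ridge functions with a density adapted to $\mathcal X$. For the lower bound, place the cubes at random. A filtered Radon transform of the dataset is then uniformly small, which limits what any neuron can contribute. Appendix A gives the complete argument. ∎

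The theorem transfers to the spaces in Theorem 3.5 of [1].

**Corollary 3.3.** *Let $p\ge2$. Form $\mathcal X$ from $[-R,R]^d$ by removing the interiors of $\beta$ disjoint translates of $Q$ that avoid its boundary, so that $\beta_{d-1}(\mathcal X)=\beta$. The worst-case two-layer width needed for $\|\mathcal N-\mathbb 1_{\mathcal X}\|_{L^p([-R,R]^d)}\le\varepsilon\beta^{1/p}$ obeys the bounds of Theorem 3.2.*

*Proof.* The network $1-\mathcal N$ approximates the indicator of the holes. Hence this width lies between $\mathcal W(\beta,R)$ and $\mathcal W(\beta,\sqrt dR)$. Finally, $\Gamma(\beta,\sqrt dR)\asymp\Gamma(\beta,R)$. ∎

The constant network $1$ ignores every hole and has error $\beta^{1/p}$. The corollary gives the cost of beating it by any fixed factor.

**Example 3.4.** Let $d=p=4$. For $\beta\le\sqrt R$, two layers need width of order $\beta^{3/2}R$ in the worst case. This is $\sqrt\beta$ times the total cost of approximating the cubes one at a time. In $L^1$, a single cube already needs $R^{7/2+o(1)}$ neurons. The three-layer network (1) uses $9\beta$ neurons for every $R$, $p$ and $\varepsilon$.

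## 4 Conclusions

The depth used in [1] cannot be cheaply reduced to two, even on bounded domains. The reduction costs a power of the radius, which we have determined for every $p\in[1,\infty)$. For $p>2$, it can also turn a linear dependence on the Betti numbers into a superlinear one.

**Limitations and Future Works.** For $p<2$, Theorem 3.1 leaves a factor $R^{o(1)}$, and we have not determined the dependence on $\beta$. Theorem 3.2 leaves logarithmic gaps for $\beta>\sqrt R$. As in Proposition 1.1 of [1], the output layer is linear. The lower bounds do not cover a final nonlinearity or sign classification.

# Appendix

## A Proofs of Propositions and Theorems

**The Radon transform.** For a Schwartz function $\varphi$, let $\mathsf R\varphi(\omega,t)$ be its integral over the hyperplane $\omega\cdot x=t$. A function $G$ on $S\times\mathbb R$ is *even* if $G(-\omega,-t)=G(\omega,t)$. Its *spectrum* is the support of its Fourier transform in $t$. Put
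$$[G]_r=\sum_{j=0}^{d+3}\|\partial_t^jG\|_{L^r(S\times\mathbb R)}.$$
We use two classical results [20, Chapter II].

*Fourier slice theorem.* We have $\widehat{\mathsf R\varphi}(\omega,\tau)=\hat\varphi(\tau\omega)$. Hence $\mathsf R\Delta\varphi=\partial_t^2\mathsf R\varphi$, and
$$\varphi(x)=c_d\int_S(\Lambda\mathsf R\varphi)(\omega,\omega\cdot x)\,d\omega, \tag{2}$$
where $\Lambda$ is the Fourier multiplier $|\tau|^{d-1}$. Also, an even Schwartz function whose spectrum avoids a neighborhood of $\tau=0$ is the Radon transform of a Schwartz function.

*Helgason–Ludwig range theorem.* Let $G$ be smooth, even, and zero for $|t|\ge R$. Suppose that, for each $j\ge0$, the moment $\int G(\omega,t)t^j\,dt$ agrees on $S$ with a homogeneous polynomial of degree $j$. Then $G=\mathsf R\varphi$ for a smooth $\varphi$ supported in $\overline{B_R}$.

Call $G$ *admissible* if it is smooth, even, zero for $|t|\ge R$, and, for some $k$, is a polynomial of degree at most $k$ in $\omega$ that is orthogonal in $t$ to all polynomials of degree at most $k$. The range theorem applies to such $G$. Indeed, a moment of order $j>k$ has degree below $j$ and the parity of $j$, so powers of $|\omega|^2$ make it homogeneous.

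For smooth compactly supported $\varphi$, two integrations by parts in $t$ give
$$\int\mathcal N\,\Delta\varphi=\sum_{j=1}^nv_j\,\mathsf R\varphi(\omega_j,b_j). \tag{3}$$

**Test functions.** Fix a real radial Schwartz function $\zeta$ with $\hat\zeta\in C_c^\infty$ and $\hat\zeta=1$ near $0$. Write $\zeta_s=s^{-d}\zeta(\cdot/s)$. For a fixed $\delta\in(0,1)$, let $\psi=\zeta_\delta-\zeta_{1/\delta}$.

Define an even function $u$ on $\mathbb R$ by $\hat u(\tau)=-\hat\psi(\tau\omega)/\tau^2$, for any $\omega\in S$. Its spectrum lies in a band $0<\tau_0\le|\tau|\le\tau_1$. For compactly supported $H\in L^1$, put
$$G_H(\omega,t)=\int H(y)\,u(t-\omega\cdot y)\,dy.$$
Then $G_H=\mathsf R\varphi_H$ for a Schwartz function $\varphi_H$ with $\Delta\varphi_H=H*\psi$.

### A.1 Lower bounds

**Proposition A.1.** *Let $p\ge2$, and let $c_0$ be given by Lemma B.2. Suppose $H$ is supported in $B_{c_0R}$ and $\|H\|_1\le R^d$. Put $A=1+[G_H]_\infty$. Then, uniformly in $H$, every network of width $n$ satisfies*
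$$\Big|\int_{B_R}\mathcal N\,(H*\psi)\Big|\lesssim\|\mathcal N\|_{p,R}\left(\frac1R+A\min\left\{\Big(\frac n{R^{2d/p-1}}\Big)^{1/2},\Big(\frac n{R^{(d-1)/(p-1)}}\Big)^{1/p'}\right\}\right).$$

*Proof.* Take $k$ and $G$ from Lemma B.2, and $m$ from Lemma B.3. The product $mG$ has degree at most $3k$ in $\omega$ and is orthogonal in $t$ to polynomials of degree at most $3k$. So $G$ and $mG$ are both admissible. Write $G=\mathsf R\varphi_0$ and $mG=\mathsf R\varphi_1$.

They agree at every neuron: $m=1$ there if $|b_j|\le R$, and both vanish otherwise. By (3), $\int\mathcal N\Delta\varphi_0=\int\mathcal N\Delta\varphi_1$. Lemma B.1 gives $\|H*\psi-\Delta\varphi_0\|_\infty\lesssim R^{-d-1}$, which accounts for the term $1/R$.

It remains to bound $\|\Delta\varphi_1\|_{p'}$. By Lemma B.3, $[mG]_\infty\lesssim A$ and $[mG]_1\lesssim AnR^{1-d}$, so $[mG]_2\lesssim A(nR^{1-d})^{1/2}$. Lemma B.1 then gives
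$$\|\Delta\varphi_1\|_1\lesssim An,\qquad\|\Delta\varphi_1\|_2\lesssim A(nR^{1-d})^{1/2}.$$
The two terms of the minimum follow from the Hölder inequalities $\|\cdot\|_{p'}\le|B_R|^{1/2-1/p}\|\cdot\|_2$ and $\|\cdot\|_{p'}\le\|\cdot\|_1^{1-2/p}\|\cdot\|_2^{2/p}$ on $B_R$. ∎

For $p<2$ we move most of the test function far from the target. Call a Schwartz function $\varphi$, depending on $R$ and the network, *confined* if
$$|\partial^\kappa\varphi(x)|\le C_{\kappa,s}|x|^{-s}\qquad\text{for all }|x|\ge R/2\text{ and all }\kappa,s,$$
with constants independent of both.

**Proposition A.2.** *Let $1\le p<2$. Fix $H\in C_c^\infty$ and $0<\eta<\frac1p-\frac12$. Uniformly over networks of width $n\le R^{\gamma-\eta}$,*
$$\Big|\int_{B_R}\mathcal N\,(H*\psi)\Big|\le o(1)\,\|\mathcal N\|_{p,R}.$$

*Proof.* Put
$$K=R^{1/p-1/2-\eta},\qquad L=R^{\eta/(4d)},\qquad T=KL^{d+1}.$$
Then $n\le KR^{d-1}$ and $TL^2\le R$.

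*Step 1: caps.* Take a smooth partition of unity on $S$ by even functions $\chi_\alpha\ge0$, with derivatives of order $j$ of size $O((R/L)^j)$. Here $\chi_\alpha$ is supported in the set $U_\alpha$ of points within $L/R$ of $\pm e_\alpha\in S$. There are $O((R/L)^{d-1})$ such sets, with bounded overlap.

Call $\alpha$ *heavy* if $\omega_j\in U_\alpha$ for more than $KL^d$ indices $j$, and *light* otherwise. There are $O(R^{d-1}/L^d)$ heavy sets, of total measure $O(1/L)$. Define
$$\hat\varphi_{\rm hv}(\xi)=\hat\varphi_H(\xi)\sum_{\alpha\text{ heavy}}\chi_\alpha(\xi/|\xi|).$$
The Hausdorff–Young inequality gives $\|\Delta\varphi_{\rm hv}\|_{p'}\lesssim L^{-1/p}$. Integration by parts gives $|\partial^\kappa\varphi_{\rm hv}(x)|\le C_{\kappa,s}(R/(L|x|))^s$. Since $L$ is a positive power of $R$, the function $\varphi_{\rm hv}$ is confined.

*Step 2: interpolation on light caps.* For light $\alpha$, let $Y_\alpha$ consist of the points $y$ of a unit cubic lattice in $e_\alpha^\perp$ with $R/8\le|y|\le R/4$. Then $|Y_\alpha|\asymp R^{d-1}$, and $|\omega\cdot y|\le L$ for $\omega\in U_\alpha$.

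For each $y\in Y_\alpha$, Lemma B.4 gives an even Schwartz function $h=h_{\alpha,y}$ with spectrum outside $(-L,L)$, with $\|h^{(j)}\|_\infty\le C_jT^j$, and with $h(b_j-\omega_j\cdot y)=1$ whenever $\omega_j\in U_\alpha$. Define $\varphi_{\alpha,y}$ by
$$\mathsf R\varphi_{\alpha,y}(\omega,t)=\chi_\alpha(\omega)\,G_H(\omega,t)\,h(t-\omega\cdot y).$$
This is possible because the right side is even and Schwartz, with spectrum away from $0$. Let $\varphi_\alpha$ be the average of $\varphi_{\alpha,y}$ over $Y_\alpha$. By construction, the Radon transform of
$$\varphi=\varphi_H-\varphi_{\rm hv}-\sum_{\alpha\text{ light}}\varphi_\alpha$$
vanishes at every neuron.

*Step 3: localization.* Use a smooth even dyadic partition to write $h=\sum_\lambda h_\lambda$ over $\lambda=L,2L,4L,\dots$. The piece $h_\lambda$ has spectrum in $\lambda/2\le|\tau|\le2\lambda$, and
$$\|h_\lambda\|_\infty\le C_j(T/\lambda)^j\qquad\text{for every }j\ge0. \tag{4}$$
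Let $\varphi_{\alpha,y,\lambda}$ be the corresponding piece of $\varphi_{\alpha,y}$. The translate $\varphi_{\alpha,y,\lambda}(y+\cdot)$ has Radon transform
$$F(\omega,t)=\chi_\alpha(\omega)\,G_H(\omega,t+\omega\cdot y)\,h_\lambda(t).$$
This function is supported over $U_\alpha$, has spectrum in $\lambda/4\le|\tau|\le4\lambda$, and satisfies
$$|\nabla_\omega^jF|\le C_{j,s}\|h_\lambda\|_\infty R^j(1+|t|/L)^{-s}\qquad\text{for all }j,s,$$
where $\nabla_\omega$ is the spherical gradient.

Up to constants, these three properties are preserved by multiplication by $\omega_i$ or $t/L$, and by $R^{-1}\nabla_\omega$. They are also preserved by $(\partial_t/\lambda)^{\pm1}$ and $\lambda^{1-d}\Lambda$, which act on this spectrum as convolutions with $L^1$-normalized dilates of fixed Schwartz functions at scale $1/\lambda$.

Now apply (2) and the identities
$$\mathsf R(\partial_ig)=\omega_i\,\partial_t\mathsf Rg,\qquad\mathsf R(x_ig)=\omega_it\,\mathsf Rg-\partial_t^{-1}(\nabla_\omega\mathsf Rg)_i.$$
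Each derivative costs a factor $\lambda$, and each multiplication by a coordinate costs $\rho=L+R/\lambda$. Translating back and using $|\omega\cdot y|\le L$, we obtain
$$|\partial^\kappa\varphi_{\alpha,y,\lambda}(x)|\le C_{\kappa,s}\|h_\lambda\|_\infty\lambda^{d-1+|\kappa|}\Big(1+\frac{|x-y|}\rho\Big)^{-s}g_\alpha(x), \tag{5}$$
where
$$g_\alpha(x)=\int_{U_\alpha}\Big(1+\frac{|\omega\cdot x|}L\Big)^{-2}d\omega.$$
Since $\rho\le2R/L$, estimates (4) and (5) show that each $\varphi_\alpha$ is confined, and so is $\varphi$. They also show that $\Delta\varphi_\alpha=O(R^{-\infty})$ on $B_{R/16}$.

*Step 4: norms.* By (4), the terms with $\lambda>TL$ contribute $O(R^{-\infty})$ to $\Delta\varphi_\alpha$. For the remaining $O(\log R)$ terms, $1\le\rho\le2R/\lambda$. The average of $(1+|x-y|/\rho)^{-d}$ over $Y_\alpha$ is then $O((\rho/R)^{d-1})=O(\lambda^{1-d})$. Using (4) with $j=2$ gives
$$|\Delta\varphi_\alpha(x)|\lesssim T^2(\log R)\,g_\alpha(x)\,\mathbb 1_{\{|x|\ge R/16\}}+O(R^{-\infty}).$$
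Bounded overlap gives $\sum_\alpha g_\alpha(x)\lesssim L/|x|$. Minkowski's inequality gives $\|g_\alpha\|_{2,R}^2\lesssim(L/R)^{2(d-1)}LR^{d-1}$, so $\sum_\alpha\|g_\alpha\|_{2,R}^2\lesssim L^d$.

Let $\Psi=\sum_{\alpha\text{ light}}\Delta\varphi_\alpha$. Its summands are confined, and their Fourier transforms lie in the boundedly overlapping cones over the $U_\alpha$. Therefore
$$\|\Psi\|_\infty\lesssim T^2LR^{-1}\log R,\qquad\|\Psi\|_2\lesssim T^2L^{d/2}\log R.$$
Interpolating,
$$\|\Psi\|_{p'}\lesssim T^2L^{d/2}R^{1-2/p}\log R=R^{-2\eta}L^{5d/2+2}\log R=o(1).$$
Finally, $H*\psi=\Delta\varphi+\Delta\varphi_{\rm hv}+\Psi$. Apply Lemma B.5 to the first term and Hölder's inequality to the others. ∎

### A.2 Upper bounds

**Proposition A.3.** *Let $p\ge2$. There is a probability density $\theta$ on $\mathbb R^d$, with dilates $\theta_\delta=\delta^{-d}\theta(\cdot/\delta)$, for which the following holds. Fix $\delta,\eta>0$. If $1\le\beta\le R^d$, $|F|\le1$ and $\|F\|_1\le\beta$, then some network of width $O(\Gamma(\beta,R)\log R)$ satisfies*
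$$\|\mathcal N-F*\theta_\delta\|_{p,R}^p\le\eta\beta.$$
*The logarithm can be dropped if $\beta\le\sqrt R$.*

*Proof.* Let $\varrho$ be a nonzero multiple of the $2d$-th central difference of the hat function. It is even, compactly supported, and computed by $2d+3$ neurons. Its Fourier transform is proportional to $\sin^{2d+2}(\tau/2)/\tau^2$. For a standard Gaussian vector $w$, put
$$\theta(x)=\mathbb E\,(\varrho*\varrho)(w\cdot x)=\frac1{2\pi}\int\hat\varrho(\tau)^2e^{-\tau^2|x|^2/2}\,d\tau.$$
This is positive, and it is integrable because $\int\hat\varrho^2|\tau|^{-d}<\infty$. Normalize $\varrho$ so that $\int\theta=1$.

Let $\nu$ be $\delta^{-d}$ times the product of the Gaussian law $N(0,\delta^{-2}I)$ in $w$ and Lebesgue measure in $b$. With $a(w,b)=\int F(y)\varrho(w\cdot y-b)\,dy$, Fubini's theorem gives
$$F*\theta_\delta(x)=\int a(w,b)\,\varrho(w\cdot x-b)\,d\nu,\qquad\int a^2\,d\nu=\int F\,(F*\theta_\delta)\le\beta.$$
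Hence $M=\int(|a|+a^2)\,d\nu\lesssim\beta$, and we may assume $M>0$. Draw $k=\lceil r\beta\rceil$ independent points from $(|a|+a^2)\,d\nu/M$, with $r\ge1$ chosen below. The network
$$\mathcal N(x)=\frac Mk\sum_{i=1}^kY_i(x),\qquad Y_i(x)=\frac{\operatorname{sgn}a(w_i,b_i)}{1+|a(w_i,b_i)|}\,\varrho(w_i\cdot x-b_i),$$
has mean $F*\theta_\delta$. For $s\in\{2,p\}$,
$$M\,\mathbb E|Y_i(x)|^s\lesssim\int\min(1,|a|)\,|\varrho(w\cdot x-b)|\,d\nu\lesssim q(x):=\min\Big\{1,\int\frac{|F(y)|\,dy}{1+|x-y|}\Big\}.$$
The last step uses the Gaussian estimate $\mathbb E\,(|\varrho|*|\varrho|)(w\cdot z)\lesssim(1+|z|)^{-1}$.

Rosenthal's inequality states that $\mathbb E|\sum(Y_i-\mathbb EY_i)|^p\lesssim\sum\mathbb E|Y_i|^p+(\sum\mathbb EY_i^2)^{p/2}$. It gives
$$\mathbb E\|\mathcal N-F*\theta_\delta\|_{p,R}^p\lesssim r^{1-p}\int_{B_R}q+r^{-p/2}\int_{B_R}q^{p/2}. \tag{6}$$
By Minkowski's inequality, $\int_{B_R}q^s\lesssim\beta^sR^{d-s}$ for $1\le s<d$. For $s\ge d$, we have $\int_{B_R}q^s\le\int_{B_R}q^d\lesssim\beta^d\log R$.

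For $\beta\le R$, take $r$ to be a large constant times
$$R^{\frac{d-1}{p-1}}+\beta^{1-\frac2p}R^{\frac{2d}p-1}+(\beta^{d-1}\log R)^{\frac2p}.$$
For $\beta>R$, use $q\le1$ and take $r$ to be a large constant times $(R^d/\beta)^{2/p}$. In both cases (6) is at most $\eta\beta$. If $\beta\le\sqrt R$, the third term above is dominated by the first. ∎

**Proposition A.4.** *Let $1\le p<2$ and $\eta>0$. Let $F$ be real, with $\hat F$ smooth and supported in an annulus. Some network of width $O(R^{\gamma+2\eta})$ satisfies $\|\mathcal N-F\|_{p,R}\lesssim R^{-2\eta}$. The constants depend on $F$ only through the annulus and bounds on the derivatives of $\hat F$.*

*Proof.* We may use complex output weights and take real parts at the end. After a partition of unity in frequency and a permutation of coordinates, assume $|\xi_1|\gtrsim1$ on the support of $\hat F$. Write $x=(x_1,x')$. The substitution $\xi=\tau(1,y)$ gives
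$$F(x)=\int_{\mathbb R^{d-1}}U(y,x_1+y\cdot x')\,dy,\qquad U(y,t)=\int a(y,\tau)e^{i\tau t}\,d\tau,$$
where $a\in C_c^\infty$ is supported in $1\lesssim|\tau|\le\tau_*$. Put $N=\tau_*R$ and
$$\mathcal QU(x)=N^{1-d}\sum_{y\in\mathbb Z^{d-1}/N}U(y,x_1+y\cdot x').$$
With $\tilde a(z,\tau)=\int a(y,\tau)e^{iy\cdot z}dy$, Poisson summation gives
$$\mathcal QU(x)=\int e^{i\tau x_1}D(\tau x',\tau)\,d\tau,\qquad D(z,\tau)=\sum_{m\in\mathbb Z^{d-1}}\tilde a(z-2\pi Nm,\tau).$$
The term $m=0$ yields $F$. On $B_R$ we have $|\tau x'|\le N$, so $\mathcal QU=F+O(R^{-\infty})$ there.

Let $K=R^{1/p-1/2+\eta}$, and let $U_K(y,\cdot)$ interpolate $U(y,\cdot)$ piecewise linearly on $\mathbb Z/K$. The interpolant of $e^{i\tau t}$ is
$$\sum_{k\in\mathbb Z}\frac{\sin^2(\tau/2K)}{(\tau/2K+\pi k)^2}\,e^{i\lambda_kt},\qquad\lambda_k=\tau+2\pi kK.$$
Hence $\mathcal Q(U_K-U)=\sum_kE_k$, where
$$E_k(x)=\int c_k(\tau)e^{i\lambda_kx_1}D(\lambda_kx',\tau)\,d\tau,\qquad|c_k(\tau)|\lesssim\frac{K^{-2}}{1+k^2}.$$
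The function $D(\cdot,\tau)$ is bounded and $2\pi N$-periodic, and $|D|$ has integral $O(1)$ over a period cell. Since $|\lambda_k|\gtrsim1$,
$$\int_{|x'|\le R}|D(\lambda_kx',\tau)|\,dx'\lesssim|\lambda_k|^{1-d}(1+|\lambda_k|R/N)^{d-1}\lesssim1.$$
The same holds for $|D|^2$. Direct integration and Plancherel's theorem in $x_1$ give, respectively,
$$\|E_k\|_{1,R}\lesssim\frac{RK^{-2}}{1+k^2},\qquad\|E_k\|_{2,R}\lesssim\frac{K^{-2}}{1+k^2}.$$
By Hölder's inequality, $\|\mathcal Q(U_K-U)\|_{p,R}\lesssim K^{-2}R^{2/p-1}=R^{-2\eta}$.

Finally, set the nodal values of $U_K$ with $|t|>R^\eta$ to zero. This changes $\mathcal QU_K$ by $O(R^{-\infty})$. The result is a network with $O(R^{d-1})$ directions and $O(KR^\eta)$ neurons per direction. ∎

### A.3 The main theorems

*Proof of Theorem 3.1.* For $p\ge2$, the identity
$$\frac{2d}p-1-\frac{d-1}{p-1}=\frac{(p-2)(d-p)}{p(p-1)}$$
shows that $\gamma$ is the larger of $\frac{2d}p-1$ and $\frac{d-1}{p-1}$. In particular, $\Gamma(1,R)\asymp R^\gamma$.

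*Lower bound.* Normalize $\|f\|_p=1$ and choose $H\in C_c^\infty$ with $\int fH>\varepsilon\|H\|_{p'}$. Since $p'>1$, we have $H*\psi\to H$ in $L^{p'}$ as $\delta\to0$. Fix $\delta$ so that
$$\int f\,(H*\psi)>\varepsilon\|H*\psi\|_{p'}.$$
If $\|\mathcal N-f\|_{p,R}\le\varepsilon$ and $R$ is large, then $\|\mathcal N\|_{p,R}\le2$ and $\int_{B_R}\mathcal N\,(H*\psi)\gtrsim1$. For $p\ge2$, Proposition A.1 gives $n\gtrsim R^\gamma$. For $p<2$, Proposition A.2 gives $n>R^{\gamma-\eta}$ for each small $\eta$ and all large $R$.

*Upper bound for $p\ge2$.* Approximate $f$ in $L^p$ by a multiple of $F*\theta_\delta$, where $|F|\le1$ and $\|F\|_1\le1$. Then apply Proposition A.3 with $\beta=1$ and $\eta$ small.

*Upper bound for $p<2$.* Choose $H\in C_c^\infty$ and $\delta$ with $\|f-H*\zeta_\delta\|_p<\varepsilon/2$. Let $s_j=2^j\delta$, and take $J=O(\log R)$ with $s_J\ge R^2$. Then
$$H*\zeta_\delta=H*\zeta_{s_J}+\sum_{j=0}^{J-1}s_j^{-d}F_j(\cdot/s_j),\qquad\hat F_j(\xi)=\hat H(\xi/s_j)\big(\hat\zeta(\xi)-\hat\zeta(2\xi)\big).$$
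The first term is uniformly $O(R^{-2d})$. Proposition A.4 applies to each $F_j$ on $B_{R/\delta}$, with constants independent of $j$. Rescaling and summing gives width $O(R^{\gamma+2\eta}\log R)$ and error $\varepsilon/2+o(1)$ on $B_R$. Since $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.2.* Because $\theta_\delta$ is a probability density,
$$\|\mathbb 1_{\mathcal X}-\mathbb 1_{\mathcal X}*\theta_\delta\|_p^p\le\|\mathbb 1_{\mathcal X}-\mathbb 1_{\mathcal X}*\theta_\delta\|_1\le\beta\,\|\mathbb 1_Q-\mathbb 1_Q*\theta_\delta\|_1.$$
The upper bounds follow from Proposition A.3 with $\delta$ and $\eta$ small. We turn to the lower bounds.

*Step 1: a random dataset.* Let $r=p'\in(1,2]$, and let $\eta$ be small in terms of $\varepsilon$. Fix $\delta$ so that $e=|\mathbb 1_Q*\psi-\mathbb 1_Q|$ satisfies $\|e\|_r^r\le\eta$. This fixes $c_0$.

Take a smooth probability density $\mu$ supported in $B_{c_0/2}$. Draw $z_1,\dots,z_\beta$ independently from $R^{-d}\mu(\cdot/R)$, and let $H=\sum_i\mathbb 1_{Q+z_i}$. With $e_i=e(\cdot-z_i)$,
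$$\Big(\sum_ie_i\Big)^r\le\sum_ie_i^r+\sum_ie_i\Big(\sum_{j\ne i}e_j\Big)^{r-1}.$$
Independence, Jensen's inequality and $\beta\le cR^d$ give
$$\mathbb E\|H*\psi-H\|_r^r\le\eta\beta+\beta\|e\|_1\big(c\|\mu\|_\infty\|e\|_1\big)^{r-1}\le2\eta\beta$$
for small $c$.

Let $J$ count ordered pairs of distinct indices whose cubes meet. For small $c$, we have $\mathbb EJ\le2^dc\|\mu\|_\infty\beta\le\eta\beta$. Move all cubes involved in such pairs to disjoint positions in $B_R\setminus B_{R/2}$, where there is room if $c$ is small. Call the resulting union $\mathcal X$.

The function $H-\mathbb 1_{\mathcal X}$ is integer valued, so $\|H-\mathbb 1_{\mathcal X}\|_r^r\le\|H-\mathbb 1_{\mathcal X}\|_2^2\le3J$. By Markov's inequality, with probability at least $1/2$,
$$\|H*\psi-\mathbb 1_{\mathcal X}\|_r\le2(10\eta\beta)^{1/r}\le\tfrac{1-\varepsilon}4\,\beta^{1/r}. \tag{7}$$

*Step 2: its Radon transform.* Fix $(\omega,t)$ and $j\le d+3$. Then $\partial_t^jG_H(\omega,t)$ is a sum of $\beta$ independent, uniformly bounded variables. Each has second moment $O(1/R)$, since $\omega\cdot z_i$ has density $O(1/R)$. Each has mean $O(R^{-\infty})$, since $\hat\mu(R\tau\omega)=O(R^{-\infty})$ on the spectrum of $u$.

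For independent centered variables bounded by $b$ with total variance at most $V$, Bennett's inequality bounds the probability of a deviation $s$ by $2\exp(-\frac s{2b}\log(1+sb/V))$. Thus, for a constant $c'>0$,
$$\Pr\big(|\partial_t^jG_H(\omega,t)|\ge s+1\big)\le2\exp\big(-c's\log(1+c'sR/\beta)\big).$$
This is below any prescribed power of $1/R$ when $s$ is a large constant times $\max(1,\beta/R)^{1/2}\log R$. If $\beta\le\sqrt R$, a large constant $s$ suffices.

These functions have Lipschitz constants $R^{O(1)}$ and are $O(1)$ for $|t|\ge R$. A union bound over a net of polynomial size therefore gives an outcome satisfying (7) and
$$A^2\lesssim\max(1,\beta/R)\log^2R,\qquad\text{with }A\lesssim1\text{ if }\beta\le\sqrt R. \tag{8}$$

*Step 3: conclusion.* Suppose $\|\mathcal N-\mathbb 1_{\mathcal X}\|_{p,R}\le\varepsilon\beta^{1/p}$. Then $\|\mathcal N\|_{p,R}\le2\beta^{1/p}$ and $\int_{\mathcal X}\mathcal N\ge(1-\varepsilon)\beta$. By (7),
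$$\int_{B_R}\mathcal N\,(H*\psi)\ge\tfrac{1-\varepsilon}2\,\beta.$$
Since $A\ge1$ and $p'\le2$, Proposition A.1 yields
$$n\gtrsim A^{-2}\Big(\beta R^{\frac{d-1}{p-1}}+\beta^{2-\frac2p}R^{\frac{2d}p-1}\Big).$$
With (8), this settles $\beta>R$ and gives the first two terms of $\Gamma$ for $\beta\le R$.

If $\beta\le\sqrt R$, the third term is dominated by the first. If $\sqrt R<\beta\le R$, apply the bound just proved with radius $\beta$:
$$\mathcal W(\beta,R)\ge\mathcal W(\beta,\beta)\gtrsim\beta^{1+2(d-1)/p}/\log^2R.\qquad∎$$

## B Additional Lemmas

**Lemma B.1.** *If $\varphi$ is Schwartz and $G=\mathsf R\varphi$, then*
$$\|\Delta\varphi\|_2\lesssim[G]_2,\qquad\|\Delta\varphi\|_\infty\lesssim[G]_1,\qquad\|\Delta\varphi\|_{1,R}\lesssim R^{d-1}[G]_1.$$

*Proof.* The first bound is Plancherel's theorem in polar coordinates. The function $|\tau|^{d-1}(1+i\tau)^{-d-1}$ lies in $L^1\cap W^{1,2}$, so it is the Fourier transform of some $g\in L^\infty\cap L^1$. Therefore
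$$\Lambda\partial_t^2G=g*(1+\partial_t)^{d+1}\partial_t^2G.$$
The other two bounds follow from (2), since hyperplane sections of $B_R$ have area $O(R^{d-1})$. ∎

**Lemma B.2.** *There are $c_0,c_1\in(0,1/4)$, depending on $\psi$, with the following property. Let $k=\lfloor c_1R\rfloor$, and let $H$ be supported in $B_{c_0R}$ with $\|H\|_1\le R^d$. Then there is a smooth even $G$, zero for $|t|\ge R$, that has degree at most $k$ in $\omega$, is orthogonal in $t$ to polynomials of degree at most $5k$, and satisfies*
$$[G-G_H]_1+[G-G_H]_\infty\le R^{-d-1}.$$

*Proof.* Let $\ell=\lceil6k/\sin^2(\tau_0/\tau_1)\rceil$ and
$$\Theta(\tau)=\Pr\big[\mathrm{Bin}(\ell,\sin^2(\tau/\tau_1))\ge3k\big].$$
This even trigonometric polynomial takes values in $[0,1]$ and vanishes to order $6k$ at $0$. By Chernoff's bound, $1-\Theta\le e^{-3k/4}$ on the spectrum of $u$. It is the Fourier transform of a measure $\nu$ of total variation at most $2\ell+1$, supported in $|t|\le2\ell/\tau_1$. Choose $c_1$ so that $2\ell/\tau_1\le R/4$.

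Take an even $\chi\in C_c^\infty(-\frac14,\frac14)$ equal to $1$ near $0$, and put $u_R=\nu*(\chi(\cdot/R)u)$. It is even, supported in $|t|\le R/2$, and has vanishing moments of all orders below $6k$. Every derivative of
$$u_R-u=\nu*\big((\chi(\cdot/R)-1)u\big)+(\nu*u-u)$$
is uniformly $O(R^{-\infty})$.

Define $G'$ like $G_H$, with $u_R$ in place of $u$. Let $\Pi$ be the orthogonal projection of $L^2(S)$ onto polynomials of degree at most $k$, and set $G=\Pi G'$. This has the required symmetry, support, degree and moments.

The norm of $\Pi$ on $L^\infty(S)$ is $R^{O(1)}$. For $|\tau|\le\tau_1$ and $|y|\le c_0R$, the degree-$k$ Taylor polynomial of $e^{-i\tau\omega\cdot y}$ in $\omega$ has error at most $(\tau_1c_0R)^{k+1}/(k+1)!$. This is at most $2^{-k}$ if $c_0$ is small. By Fourier inversion of $u$, each $t$-derivative of
$$G-G_H=\Pi(G'-G_H)+(\Pi-I)G_H$$
is therefore uniformly $O(R^{-\infty})$. For $|t|\ge R$, we also have $G=0$ and $\partial_t^jG_H=O(R^d|t|^{-s})$ for all $s$. The estimate follows. ∎

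**Lemma B.3.** *Let $k\asymp R$. For any $n$ neurons there is an even polynomial $m(\omega,t)$, of degree at most $2k$ in each of $\omega$ and $t$, that equals $1$ at every neuron with $|b_j|\le R$. For $0\le j\le d+3$, it satisfies*
$$\sup_{S\times[-R,R]}|\partial_t^jm|\lesssim1,\qquad\int_S\int_{-R}^R|\partial_t^jm|\,dt\,d\omega\lesssim nR^{1-d}.$$

*Proof.* Substitute $t=2R\cos\vartheta$, and give $S\times(\mathbb R/2\pi\mathbb Z)$ its uniform probability measure. Consider the real functions of polynomial degree at most $k$ in $\omega$ and trigonometric degree at most $k$ in $\vartheta$. They form a space of dimension $D\asymp R^d$. By rotation invariance, its reproducing kernels satisfy $\|\mathcal K_z\|^2=D$ at every point $z$.

Lift the neurons with $|b_j|\le R$ to this product. Close the resulting set under $(\omega,\vartheta)\mapsto(\omega,-\vartheta)$ and $(\omega,\vartheta)\mapsto(-\omega,\vartheta+\pi)$, obtaining at most $4n$ points. Let $\Pi$ project onto the span of their kernels, and let $(e_l)$ be an orthonormal basis of that span. Put
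$$m(z)=\frac{\|\Pi\mathcal K_z\|^2}D=\frac1D\sum_le_l(z)^2.$$
Then $0\le m\le1$, $m=1$ at the chosen points, and $\int m\le4n/D$. It is invariant under both symmetries, so it is an even polynomial in $(\omega,t)$ of the stated degrees.

Bernstein's inequality gives $\|\partial_\vartheta^jm\|_r\le(2k)^j\|m\|_r$ for $r=1,\infty$. On $|t|\le R$, the chain rule gives $|\partial_t^jm|\lesssim R^{-j}\sum_{i\le j}|\partial_\vartheta^im|$, and $|dt|\le2R\,|d\vartheta|$. Both bounds follow. ∎

**Lemma B.4.** *Let $k,L\ge1$. Given at most $k$ points $t_i\in\mathbb R$, there is a real even Schwartz function $h$ with $h(t_i)=1$, with $\hat h=0$ on $[-L,L]$, and with $\|h^{(j)}\|_\infty\le C_j(kL)^j$ for all $j\ge0$.*

*Proof.* Fix a real even Schwartz function $g$ with $\hat g=1$ on $[-1,1]$, and let $P$ be convolution with $Lg(L\cdot)$. Choose $c>0$ with $4c\|g\|_\infty\le1/2$.

Mollifying an indicator gives an even $\chi:\mathbb R\to[0,1]$ that equals $1$ at the points $\pm t_i$, is supported within $c/(kL)$ of them, and has $\chi^{(j)}=O((kL)^j)$. Since $\|\chi\|_1\le4c/L$, the map $v\mapsto\chi(1+Pv)$ contracts the real even $L^1$ functions by a factor $1/2$.

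Its fixed point $v$ satisfies $\|v\|_1\le8c/L$, so $(Pv)^{(j)}=O(L^j)$. Consequently $v\in C_c^\infty$ and $v^{(j)}=O((kL)^j)$. The function $h=v-Pv$ has all the stated properties. ∎

The last lemma lets us discard small tails even when the output weights are unbounded.

**Lemma B.5.** *Suppose $n\le R^d$, $\varphi$ is confined, and $\mathsf R\varphi$ vanishes at every neuron. Then*
$$\Big|\int_{B_R}\mathcal N\,\Delta\varphi\Big|\le O(R^{-\infty})\,\|\mathcal N\|_{1,R}.$$

*Proof.* Take smooth cutoffs at scale $R$. Let $\chi(x)$ equal $1$ on $B_{R/2}$ and vanish outside $B_{2R/3}$. Let $\tilde\chi(t)$ be even, equal $1$ for $|t|\le2R/3$, and vanish for $|t|\ge R$.

Every Schwartz seminorm of $(1-\chi)\varphi$ is $O(R^{-\infty})$. Hence so is every derivative of
$$E=-\tilde\chi\,\mathsf R\big((1-\chi)\varphi\big).$$
Since $\mathsf R(\chi\varphi)=\tilde\chi\,\mathsf R\varphi+E$, identity (3) reduces the claim to bounding $\sum_jv_jE(\omega_j,b_j)$.

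Expand $E=\sum_{\ell\ge0}E_\ell$ in spherical harmonics. By smoothness in $\omega$, we have $[E_\ell]_\infty=O((R(\ell+1))^{-s})$ for every $s$. We correct each $E_\ell$ to an admissible function without changing it at the neurons.

Choose an even smooth $\chi_\ell:\mathbb R\to[0,1]$ that vanishes at all $\pm b_j$ and for $|t|\ge R$, and equals $1$ on $[-R,R]$ outside a set of measure at most $R/(\ell+1)^2$. Mollifying an indicator achieves this with $\chi_\ell^{(j)}=O((n(\ell+1)^2)^j)$.

By its Legendre expansion, a polynomial $q$ of degree at most $\ell$ on $[-R,R]$ satisfies
$$\|q\|_\infty^2\le\frac{(\ell+1)^2}{2R}\|q\|_2^2,\qquad\text{and hence}\qquad\int\chi_\ell q^2\ge\tfrac12\|q\|_2^2.$$
So for each $\omega$ there is a unique such $q(\omega,\cdot)$ that makes $\tilde E_\ell=E_\ell-\chi_\ell q$ orthogonal in $t$ to polynomials of degree at most $\ell$. It satisfies $\|q(\omega,\cdot)\|_2\le2\|E_\ell(\omega,\cdot)\|_2$.

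By linearity and uniqueness, $\tilde E_\ell$ is smooth, even, and of degree at most $\ell$ in $\omega$. It is therefore admissible, and it agrees with $E_\ell$ at every neuron. Markov's polynomial inequality $\|q'\|_\infty\le\ell^2R^{-1}\|q\|_\infty$ and the bound $n\le R^d$ give
$$[\tilde E_\ell]_1=O\big((R(\ell+1))^{-s}\big)\qquad\text{for every }s.$$
By the range theorem, (3) and Lemma B.1,
$$\Big|\sum_jv_jE_\ell(\omega_j,b_j)\Big|\lesssim[\tilde E_\ell]_1\,\|\mathcal N\|_{1,R}.$$
Summing over $\ell$ proves the lemma. ∎
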